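\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{innerformal}{Lemma}
\newenvironment{formal}[1]{\renewcommand\theinnerformal{#1}\innerformal}{\endinnerformal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{How much of the Gaussian mixture does the proof need? A short analysis of the one-hidden-layer neural network on group imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li et al.\ (2024) bound the sample complexity, the convergence rate, and the average and group-level risks of gradient descent with tensor initialization, for a one-hidden-layer sigmoid classifier with Gaussian mixture inputs. This paper gives a short, self-contained proof of their main theorem. Every Gaussian mixture contains a centered Gaussian with a dimension-free weight. Under that Gaussian, one Hermite tensor provides both the curvature of the risk and the directions of the neurons. The proof keeps the $d\log^2d$ sample complexity and the stated dependence on the network width, needs no assumption on the moment tensors, and removes a logarithm from the error bounds. The printed theorem needs three corrections, and we show that each is necessary: the risks must be excess risks, the sample size must grow with the gradient noise, and the initialization subroutine must be repaired.
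\end{abstract}

\section{Introduction}
A classifier trained by empirical risk minimization (ERM) can be accurate on average and still fail on a small group of the population. To study this \textit{group imbalance}, Li et al.\ \cite{LZZ24} represent each group by one component of a Gaussian mixture and generate the labels by a one-hidden-layer network. Their Theorem 1 states that gradient descent, started from a tensor estimate, converges linearly to a point near the true weights and generalizes on every group.

The proof in \cite{LZZ24} is long because it carries the whole mixture through every step. The Hessian is bounded through an auxiliary function of shifted Gaussians. The initialization uses the score tensors of the mixture and treats symmetric and asymmetric mixtures separately. Two covering arguments over a ball of weights then transfer the results to finite samples.

\textbf{Contribution}: \textit{This paper proves the theorem, with the corrections listed in Section \ref{sec:insights}, for every mixture with invertible covariances and every full-rank ground truth, without these constructions.} The proof rests on three observations.

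(1) \textit{Centered Gaussians suffice.} Each group density dominates a multiple of a centered Gaussian density. The Hessian at the ground truth is the integral of a positive semidefinite matrix, so the rest of the mixture can be dropped. The initialization drops it too, by rejection sampling.

(2) \textit{One tensor does two jobs.} Under a centered Gaussian, the third Hermite coefficient of a sigmoid neuron never vanishes. Differentiating the third Hermite tensor of the network bounds the Hessian from below. Decomposing the same tensor finds the neurons.

(3) \textit{The Hessian and the gradient need to concentrate at one point only.} Near the ground truth, the change of the Hessian is bounded by a sample covariance with small weights. A short moment bound controls all such weights at once.

\section{Background and Related Work}
\textbf{Recovery of one-hidden-layer networks.} The plan of combining local strong convexity with tensor initialization is due to \cite{ZSJ17}, for standard Gaussian inputs. Ref.~\cite{FCL20} treats the cross-entropy loss, with covering arguments related to \cite{MBM18}. Refs.~\cite{LZW22,LZZ24} extend the plan to mixtures and are the closest works to this one. We keep their division into three lemmas, and their device of bounding the derivatives of the sigmoid by the sigmoid. We use none of their results. Bounding a Gram matrix by one Hermite degree is familiar from overparameterized networks \cite{OS20}.

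\textbf{Rejection sampling between Gaussians.} The density comparison in Lemma \ref{lem:center} is a case of \cite[Lemma 4.7]{DKS18}. Such comparisons are used to recenter halfspaces in \cite{DKLZ24} and to localize ReLU networks in \cite{Z26}. Here the purpose is to remove the mixture.

\textbf{Tensor methods.} Moment tensors for learning networks appear in \cite{JSA15}. The lengths of sigmoid neurons are recovered by inverting a scalar function in \cite{FCL20,ZSJD18}. Using known directions to expose new ones is the principle behind staircase learning of multi-index models \cite{ABM23,DIKZ25,DLB25}. We decompose the tensor by Jennrich's method \cite{LRA93}, with a perturbation argument in the manner of \cite{BCMV14,GVX14}, and we boost the confidence by the median trick of \cite{NY83,HS16}.

\textbf{Notations}: $\delta_i(A)$ is the $i$-th largest singular value of $A$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The closed Frobenius ball is $\mathbb B(W,r)$, and $e_j$ is a coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

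\section{Problem Formulation and Algorithm}
\textbf{Data Model}. Let $d\ge2$. The input $x\in\R^d$ has density $p=\sum_{l=1}^L\lambda_lp_l$, where $p_l$ is the density of $\cN(\mu_l,\Sigma_l)$ and $\Sigma_l\succ0$. As in \cite{LZZ24}, the parameters $\Psi=\{\lambda_l,\mu_l,\Sigma_l\}_l$ are available to the algorithm. The label $y\in\{0,1\}$ satisfies
\[
\mathbb P(y=1\mid x)=H(W^*,x),\qquad H(W,x)=\frac1K\sum_{j=1}^K\phi(w_j^\top x),\qquad \phi(t)=\frac1{1+e^{-t}},
\]
where the unknown matrix $W^*=[w_1^*,\dots,w_K^*]\in\R^{d\times K}$ has rank $K$.

\textbf{Learning model}. The loss is $\ell(W;x,y)=-y\log H(W,x)-(1-y)\log(1-H(W,x))$. Its average over $n$ independent samples is $f_n(W)$. Its expectations under $p$ and $p_l$ are the average risk $\bar f(W)$ and the group-$l$ risk $\bar f_l(W)$. Multiplying $W$ on the right by a permutation matrix $P$ changes none of them.

\textbf{Training Algorithm}. Algorithm 1 computes $W_0$ by tensor initialization (Subroutine 1 in Appendix \ref{app:def}) and then runs the iteration of \cite{LZZ24},
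\begin{equation}\label{eq:gd}
W_{t+1}=W_t-\eta_0\big(\nabla f_n(W_t)+\bar\nu\big),\qquad \bar\nu=\frac1n\sum_{i=1}^n\nu_i .
\end{equation}
The noise matrices $\nu_i$ are i.i.d.\ and centered, with entries bounded in absolute value by $\xi\ge0$.

\section{Main Theoretical Results}
Let $\sigma_l=\|\Sigma_l\|^{1/2}$, $\sigma_{\min}=\min_l\|\Sigma_l^{-1}\|^{-1/2}$ and $\tau=\max_l\sigma_l/\sigma_{\min}$. Write $\delta_1=\delta_1(W^*)$, $\kappa=\delta_1/\delta_K(W^*)$ and $\Lambda=\kappa\tau(\delta_1+\delta_1^{-1})$. The mixture also enters through
\begin{gather*}
M_l=\|\mu_l\|+\sigma_l,\qquad M=\max_lM_l,\qquad S=\sum_l\lambda_lM_l^2,\\
\pi_l=\frac{\lambda_l}{\sqrt2}\,e^{-\mu_l^\top\Sigma_l^{-1}\mu_l},\qquad \pi_*=\max_l\pi_l,\qquad
\Gamma=\sum_l\frac{\pi_l\,\sigma_l^6}{(1+\sigma_l)^{10}} .
\end{gather*}

\begin{thm}\label{thm}
Let $0<\eta_0\le1/(4S)$. For suitable absolute constants $c,C$, set
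\[
\mathcal B=\Big(\frac{M+\sigma_{\min}^{-1}}{\pi_*}\Big)^{C},\quad
q=\frac{c\,\eta_0\Gamma}{\Lambda^{14}},\quad
\mathcal E_w=\frac{\sqrt S}{\Gamma},\quad
\mathcal E=\frac S\Gamma,\quad
\mathcal E_l=\frac{M_l\sqrt S}{\Gamma},
\]
and suppose that
\begin{equation}\label{eq:n}
n\ge(K\Lambda)^C(1+\xi)^2\,\mathcal B\,d\log^2d .
\end{equation}
Then, with probability at least $1-d^{-10}$, there is a critical point $\wh W_n$ of $f_n$ such that the iterates of Algorithm 1 satisfy, for all $t\ge0$,
\begin{equation}\label{eq:conv}
\|W_t-\wh W_n\|_F\le v^t\|W_0-\wh W_n\|_F+\frac{\eta_0\xi}{1-v}\sqrt{\frac{dK\log n}{n}},\qquad v=1-K^{-2}q\in(0,1).
\end{equation}
On the same event, with $\varepsilon_n=C\Lambda^{14}K^{5/2}\sqrt{d/n}$, for some permutation matrix $P^*$ and all $l$,
\begin{equation}\label{eq:err}
\|\wh W_n-W^*P^*\|_F\le\mathcal E_w\varepsilon_n,\qquad
\bar f(\wh W_n)-\bar f(W^*)\le\mathcal E\varepsilon_n,\qquad
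\bar f_l(\wh W_n)-\bar f_l(W^*)\le\mathcal E_l\varepsilon_n .
\end{equation}
\end{thm}

\subsection{Theoretical Insights}\label{sec:insights}
\textbf{(P1). The orders in \cite[Theorem 1]{LZZ24} are kept or improved.} The step size, the success probability, the sample size $\mathrm{poly}(K)\,d\log^2d$, and the factors $K^{-2}$ and $K^{5/2}$ are the same. The bounds (\ref{eq:err}) save a factor $(1+\xi)\sqrt{\log n}$. The auxiliary constant $\epsilon_0$ and the product $\prod_i\delta_i(W^*)/\delta_K(W^*)$ are not needed. Our $q$ depends on $W^*$, and our bounds deteriorate as $\delta_1\to0$. Both are also true of the functions constructed in \cite{LZZ24}.

\textbf{(P2). The printed statement needs three corrections.} First, it bounds the risks themselves, which do not tend to zero; we bound the excess risks. Second, its sample size ignores $\xi$, which is valid only for bounded $\xi$. Third, it fails for the initialization as printed. Subroutine 1 keeps the stages of the original (subspace, directions, magnitudes), but it centers the data first, finds the subspace adaptively, and rescales the magnitudes. Appendix \ref{app:disc} gives the counterexamples. Our analysis of (\ref{eq:gd}) holds for all starting points in a ball simultaneously, so it also covers any other initialization that reaches that ball.

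\textbf{(P3). Each group contributes one term to $S$ and one to $\Gamma$.} The term in $\Gamma$ is largest for a zero mean and a covariance of medium size. Moving weight to a group improves $\mathcal E=S/\Gamma$ only when the ratio of that group's two terms is below $S/\Gamma$. These features of the upper bounds agree with the conclusions of \cite{LZZ24}. The original theorem asserts the existence of five positive functions, and ours differ from the formulas in its supplement. We do not claim those formulas or the corollary derived from them, since they rest on an incorrect Hessian bound (Appendix \ref{app:disc}).

\subsection{Proof Idea and Technical Novelty}
\subsubsection{Proof Idea}
Theorem \ref{thm} follows from three lemmas, which are stated formally and proved in the Appendix.

\begin{lemma}[informal version]
With a number of samples linear in $d$, the function $f_n$ is strongly convex and smooth on a ball around $W^*$ of dimension-free radius, and $\nabla f_n(W^*)$ is small.
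\end{lemma}
The population Hessian at $W^*$ is bounded below by Bessel's inequality under the centered Gaussians. Observation (3) then passes to the sample and to the ball.

\begin{lemma}[informal version]
From any point of this ball, (\ref{eq:gd}) converges linearly, up to the noise, to a critical point near $W^*$.
\end{lemma}
The gradient step is a contraction of the ball. This one fact gives the critical point, its error, and the rate.

\begin{lemma}[informal version]
Subroutine 1 returns a point of this ball, up to a permutation.
\end{lemma}
A slice of the third Hermite tensor along a vector $\alpha$ can be estimated from $O(d\log d)$ samples, and it reveals every neuron that correlates with $\alpha$. As long as some neuron is missing, the span of the first moment and the neurons already found correlates with a missing one. Hence $K$ rounds find the span of all of them.

\subsubsection{Technical Novelty}
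The individual tools are known. What we contribute is an arrangement of them that removes most of the original argument.

\textbf{First, no Hermite or score computation involves a shifted Gaussian or a mixture.} The $\rho$-function of \cite{LZZ24}, its asymptotic analysis, the symmetric and asymmetric cases, and the assumption of nonzero tensors all give way to the inequality $t\phi''(t)<0$ for $t\neq0$.

\textbf{Second, the ball of weights is never covered by a net.} One concentration lemma serves the gradient, the Hessian and the tensors.

\textbf{Third, no recovery theorem is imported.} We use only textbook facts: the Bernstein, Hoeffding and Chernoff inequalities, nets of the sphere, Hermite orthogonality, and the theorems of Weyl, Gershgorin and Banach.

\section{Conclusions and Future Directions}
The guarantees for learning a one-hidden-layer sigmoid network from a Gaussian mixture follow from the centered Gaussians inside the mixture, together with tail bounds on the inputs. We have not optimized the exponent in (\ref{eq:n}). Our bounds are exponential in $\min_l\mu_l^\top\Sigma_l^{-1}\mu_l$. This is unavoidable for the worst $W^*$ (Appendix \ref{app:disc}), but it is pessimistic when the means do not saturate the neurons. Sharp bounds in that regime are a natural next question.

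\appendix
\subsection{Definitions and Tensor Initialization}\label{app:def}
Define positive definite matrices $R_l$ by $R_l^2=\Sigma_l-\mu_l\mu_l^\top/(2\mu_l^\top\Sigma_l^{-1}\mu_l)$, with $R_l^2=\Sigma_l$ if $\mu_l=0$. Let $\tilde p_l$ be the density of $\cN(0,R_l^2)$.

\begin{lemma}[Centering]\label{lem:center}
We have $\Sigma_l/2\preceq R_l^2\preceq\Sigma_l$, and $\lambda_lp_l\ge\pi_l\tilde p_l$ everywhere.
\end{lemma}
\begin{proof}
The case $\mu_l=0$ is clear. Otherwise let $a^2=\mu_l^\top\Sigma_l^{-1}\mu_l$. A linear change of variables turns the two laws into $\cN(ae_1,I)$ and $\cN(0,\diag(\frac12,1,\dots,1))$, which gives the first claim. At a point with first coordinate $t$, the ratio of these densities is
$2^{-1/2}e^{t^2-(t-a)^2/2}=2^{-1/2}e^{(t+a)^2/2-a^2}\ge2^{-1/2}e^{-a^2}$.
\end{proof}

Fix $l$. Under $\tilde p_l$ we have $x=R_lg$ with $g\sim\cN(0,I_d)$. Write $R_lw_j^*=s_ju_j$ with $s_j>0$ and $\|u_j\|=1$, and put $U=[u_1,\dots,u_K]$ and $\chi=2\kappa\tau$. The eigenvalues of $R_l$ lie in $[\sigma_l/(2\tau),\sigma_l]$, so the singular values of $R_lW^*$ lie in $[\sigma_l\delta_1/\chi,\sigma_l\delta_1]$. Therefore
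\begin{equation}\label{eq:cond}
\sigma_l\delta_1/\chi\le s_j\le\sigma_l\delta_1,\qquad \chi^{-1}\le\delta_K(U)\le\delta_1(U)\le\chi .
\end{equation}
The third Hermite tensor is $\He(g)_{ijk}=g_ig_jg_k-g_i1_{j=k}-g_j1_{i=k}-g_k1_{i=j}$. For $Z\sim\cN(0,1)$, define
\[
\psi_1(s)=\E[Z\phi(sZ)],\qquad \psi_3(s)=\E[(Z^3-3Z)\phi(sZ)] .
\]
For a unit vector $u$, rotating $u$ to $e_1$ shows that
\begin{equation}\label{eq:herm}
\E[\phi(su^\top g)\,g]=\psi_1(s)u,\qquad \E[\phi(su^\top g)\,\He(g)]=\psi_3(s)u^{\otimes3}.
\end{equation}

\begin{lemma}[Nonvanishing coefficients]\label{lem:psi}
The function $\psi_1$ is odd, $|\psi_1|\le1$, and $\psi_1'(s)\ge c(1+|s|)^{-3}$. For $s>0$, both $-\psi_3(s)/s$ and $-\psi_3'(s)$ are at least $cs^2(1+s)^{-5}$.
\end{lemma}
\begin{proof}
The first two claims are immediate. Differentiation and Gaussian integration by parts give
\[
\psi_1'(s)=\E[Z^2\phi'(sZ)],\qquad \psi_3(s)/s=\E[sZ\phi''(sZ)],\qquad \psi_3'(s)=\E[sZ^3\phi''(sZ)].
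\]
We have $\phi'(t)>0$ and $t\phi''(t)\le0$ on $\R$, while $\phi'(t)\ge c$ and $t\phi''(t)\le-ct^2$ on $[-1,1]$. Restrict each expectation to $|Z|\le1/(1+|s|)$.
\end{proof}

Suppose that $x=R_lg$ and that $y$ is its label. Let $Q_1=K\E[yg]$, and let $Q_3(\alpha)$ be the slice of $K\E[y\He(g)]$ along $\alpha$, that is,
\[
Q_3(\alpha)=K\,\E\big[y\big((\alpha^\top g)(gg^\top-I)-\alpha g^\top-g\alpha^\top\big)\big].
\]
By (\ref{eq:herm}),
\begin{equation}\label{eq:Q}
Q_1=\sum_j\psi_1(s_j)u_j,\qquad Q_3(\alpha)=\sum_j\psi_3(s_j)(u_j^\top\alpha)\,u_ju_j^\top .
\end{equation}
We write $\wh Q_1$ and $\wh Q_3(\alpha)$ for the corresponding sample means, each taken over a fresh batch.

\medskip
\noindent\textbf{Subroutine 1 (Tensor initialization).}
Choose $l$ with $\pi_l=\pi_*$. Keep each sample $(x_i,y_i)$ independently with probability $\pi_l\tilde p_l(x_i)/p(x_i)\le1$, and set $g_i=R_l^{-1}x_i$. Let $J=\lceil80\log d\rceil$, and divide the kept samples into $J(K+3)$ equal batches, discarding the remainder. Run the following trial $J$ times, on $K+3$ batches each.
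\begin{enumerate}
\item \textit{Subspace.} Compute $\wh Q_1$, and let $\wh U_0$ be empty. For $k=1,\dots,K$, let $\mathcal S_k$ be the span of $\wh Q_1$ and the columns of $\wh U_{k-1}$. Draw a uniform unit vector $\alpha_k\in\mathcal S_k$, and let $\wh U_k$ consist of the top $K$ left singular vectors of $\wh Q_3(\alpha_k)$. Put $\wh U=\wh U_K$.
\item \textit{Directions.} Draw independent uniform unit vectors $\alpha,\beta$ in the range of $\wh U$. With $\wh T(\cdot)=\wh U^\top\wh Q_3(\cdot)\wh U$, compute unit eigenvectors of $\wh T(\beta)\wh T(\alpha)^{-1}$. Multiply them by $\wh U$ to obtain $\hat u_1,\dots,\hat u_K$.
\item \textit{Magnitudes.} Let $\hat z$ minimize $\|\wh Q_1-\sum_jz_j\hat u_j\|$. Output the candidate with columns $\psi_1^{-1}(\hat z_j)R_l^{-1}\hat u_j$. If any operation is undefined over the reals, output $0$.
\end{enumerate}
Measure distance by $\min_P\|W-W'P\|_F$. Among the balls that are centered at a candidate and contain more than $J/2$ candidates, take a smallest one, and return its center as $W_0$.

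\subsection{Proof of Lemma 1}
For small absolute constants $c_1,c_2$, define
\[
m=\frac{c_1\Gamma}{K^2\Lambda^{14}},\qquad \theta=\frac{c_2m}{M^2},\qquad r=\frac{\theta^2}{M}.
\]

\begin{formal}{1}[Local strong convexity]
If $n\ge K^2d/\theta^2$, then with probability at least $1-d^{-12}$, for every permutation matrix $P$,
\[
mI\preceq\nabla^2f_n(W)\preceq4SI\quad\text{on }\mathbb B(W^*P,r),\qquad \|\nabla f_n(W^*P)\|_F\le C\sqrt{SKd/n}.
\]
\end{formal}

\subsubsection{Useful lemmas}
Write $\ell(W;x,y)=\ell_y(W^\top x)$, where $\ell_1=-\log h$, $h(z)=\frac1K\sum_j\phi(z_j)$ and $\ell_0(z)=\ell_1(-z)$. The identities $\phi'=\phi(1-\phi)$, $\phi''=\phi'(1-2\phi)$ and $\phi'''=\phi'(1-6\phi')$ give $|\phi^{(k)}|\le\phi$ for $k\le3$. Hence $\|D^kh\|\le h$ as a multilinear form, and the chain rule yields
\begin{equation}\label{eq:der}
\|D\ell_y\|\le1,\qquad\|D^2\ell_y\|\le2,\qquad\|D^3\ell_y\|\le6 .
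\end{equation}

\begin{lemma}[Population curvature]\label{lem:pop}
$\nabla^2\bar f(W^*)\succeq2mI$.
\end{lemma}
\begin{proof}
Let $A=[a_1,\dots,a_K]$ and $F(x)=\sum_j\phi'(w_j^{*\top}x)\,a_j^\top x$. Since $\E[y\mid x]=H(W^*,x)$ and $H(1-H)\le\frac14$, Lemma \ref{lem:center} gives
\begin{equation}\label{eq:fisher}
\nabla^2\bar f(W^*)[A,A]=\frac1{K^2}\,\E\frac{F(x)^2}{H(1-H)}\ge\frac4{K^2}\sum_l\pi_l\,\E F(R_lg)^2 .
\end{equation}
Fix $l$, and let $Y=\E[F(R_lg)\He(g)]$. This tensor is symmetric, so Hermite orthogonality gives $\E\langle Y,\He(g)\rangle^2=6\|Y\|_F^2$. Applying Cauchy--Schwarz to $\|Y\|_F^2=\E[F(R_lg)\langle Y,\He(g)\rangle]$, we get $\|Y\|_F^2\le6\,\E F(R_lg)^2$.

To compute $Y$, differentiate (\ref{eq:herm}) at $s_ju_j$ in the direction $R_la_j$ and sum over $j$:
\begin{gather*}
Y=\sum_j(b_j\otimes u_j\otimes u_j+u_j\otimes b_j\otimes u_j+u_j\otimes u_j\otimes b_j),\\
b_j=\Big(\frac{\psi_3'(s_j)}3\,u_ju_j^\top+\frac{\psi_3(s_j)}{s_j}(I-u_ju_j^\top)\Big)R_la_j .
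\end{gather*}
Extend $U$ to a square matrix $B$ by appending an orthonormal basis of the orthogonal complement of its range. By (\ref{eq:cond}), $\|B\|,\|B^{-1}\|\le\chi$. Apply $B^{-1}$ to all three modes of $Y$. This sends $u_j$ to $e_j$. For $j\le K$, the $(j,j,k)$ entry of the result is therefore $(B^{-1}b_j)_k$ if $k\ne j$, and three times that number if $k=j$. Hence
\[
\sum_j\|b_j\|^2\le\chi^2\sum_j\|B^{-1}b_j\|^2\le\chi^8\|Y\|_F^2 .
\]
On the other hand, Lemma \ref{lem:psi} and (\ref{eq:cond}) give $\|b_j\|\ge c\chi^{-3}\sigma_l^3\delta_1^2(1+\sigma_l\delta_1)^{-5}\|a_j\|$. Since $1+\sigma_l\delta_1\le(1+\sigma_l)(1+\delta_1)$, we conclude that
\[
\E F(R_lg)^2\ge c\Lambda^{-14}\sigma_l^6(1+\sigma_l)^{-10}\|A\|_F^2 .
\]
Substitute this into (\ref{eq:fisher}) and take $c_1$ small.
\end{proof}

\begin{lemma}[Weighted sums]\label{lem:conc}
Let $n\ge d$ and $0<\theta\le1$, and let $(x_i,\omega_i)$ be i.i.d.\ with $x_i\sim p$ and $|\omega_i|\le1$. Each of the following holds with probability at least $1-e^{-20d}$.
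\begin{enumerate}
\item[(a)] $\|\frac1n\sum_i\omega_ix_i-\E\,\omega_1x_1\|\le C(\sqrt{Sd/n}+Md/n)$.
\item[(b)] $\|\frac1n\sum_i\omega_ix_ix_i^\top-\E\,\omega_1x_1x_1^\top\|\le CM^2\sqrt{d/n}$.
\item[(c)] For all $t\in[0,1]^n$ simultaneously, $\|\frac1n\sum_it_ix_ix_i^\top\|\le CM^2\big(\frac1{\theta n}\sum_it_i+\theta+\frac dn\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unit sphere has a $\frac14$-net of at most $9^d$ points. The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on this net \cite[Chapter 4]{V18}. It thus suffices to treat one unit vector $a$ with failure probability $e^{-23d}$. Gaussian moments give
\[
\E|a^\top x|^k\le\sum_l\lambda_l(C\sqrt kM_l)^k\le(C\sqrt k)^kSM^{k-2}\qquad(k\ge2).
\]
Bernstein's inequality \cite[Theorem 2.10]{BLM13} states that if $\E|X|^k\le k!\,Vb^{k-2}$ for all $k\ge2$, then the mean of $n$ independent copies of $X$ is within $C(\sqrt{Vu/n}+bu/n)$ of $\E X$ with probability at least $1-2e^{-u}$. Take $u=24d$. The choice $X=\omega\,a^\top x$, $(V,b)=(CS,CM)$ proves (a). The choice $X=\omega(a^\top x)^2$, $(V,b)=(CM^4,CM^2)$ proves (b).

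For (c), put $X_i=(a^\top x_i)^2/(CM^2)$, with $C$ so large that $\E e^{X_i}\le2$. Then $\E e^{(X_i-1/\theta)_+}\le1+2e^{-1/\theta}\le e^{2\theta}$. By Markov's inequality, $\sum_i(X_i-1/\theta)_+\le2\theta n+23d$ except with probability $e^{-23d}$. This event does not involve $t$, and $t_iX_i\le t_i/\theta+(X_i-1/\theta)_+$.
\end{proof}

\subsubsection{Proof}
By the symmetry of $f_n$ it suffices to take $P=I$. Note that $\|\E xx^\top\|\le S$. Lemma \ref{lem:pop} and (\ref{eq:der}) therefore give $m\le S$, and so $\theta\le S/M^2\le1$. By the assumption on $n$, the error in Lemma \ref{lem:conc}(b) is at most $Cc_2m/K$. We take $c_2$ small enough for the estimates below.

\textit{Upper bound.} Part (b) with $\omega_i=1$ gives $\|\frac1n\sum_ix_ix_i^\top\|\le2S$. By (\ref{eq:der}), for every $W$,
\begin{equation}\label{eq:hess}
\nabla^2f_n(W)[A,A]=\frac1n\sum_iD^2\ell_{y_i}(W^\top x_i)[A^\top x_i,A^\top x_i]\le4S\|A\|_F^2 .
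\end{equation}

\textit{Lower bound at $W^*$.} Each of the $K^2$ blocks of $\nabla^2f_n(W^*)$ is a sum as in (b), with weights bounded by $2$. Thus $\|\nabla^2f_n(W^*)-\nabla^2\bar f(W^*)\|\le Cc_2m\le m/2$, and $\nabla^2f_n(W^*)\succeq\frac32mI$.

\textit{Lower bound on the ball.} For $W\in\mathbb B(W^*,r)$, let $t_i=\min\{1,\|(W-W^*)^\top x_i\|\}$. By Cauchy--Schwarz, $\frac1n\sum_it_i\le\sqrt{2S}\,r\le\sqrt2\,\theta^2$. By (\ref{eq:der}), the $i$-th form $D^2\ell_{y_i}$ in (\ref{eq:hess}) changes by at most $6t_i$ between $W^*$ and $W$. Part (c) now gives
\[
\|\nabla^2f_n(W)-\nabla^2f_n(W^*)\|\le6\Big\|\frac1n\sum_it_ix_ix_i^\top\Big\|\le CM^2\theta\le m/2 .
\]

\textit{Gradient.} Each column of $\nabla f_n(W^*)$ is a sum as in (a). Its mean is zero because $\E[y\mid x]=H(W^*,x)$. Since $\sqrt{d/n}\le\theta\le\sqrt S/M$, its norm is at most $C\sqrt{Sd/n}$.

We used $K^2+K+2\le2d^2$ events, so the failure probability is at most $2d^2e^{-20d}\le d^{-12}$. \qed

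\subsection{Proof of Lemma 2}
\begin{formal}{2}[Linear convergence]
Let $0<\eta_0\le1/(4S)$ and $n\ge C(S+\xi^2)Kd\log d/(mr)^2$. On the event of Lemma 1, outside a further event of probability at most $d^{-12}$, every ball $\mathbb B(W^*P,r)$ contains a critical point $\wh W_n$ such that, for all $W_0$ in the ball and all $t\ge0$,
\[
\|\wh W_n-W^*P\|_F\le\frac Cm\sqrt{\frac{SKd}n},\qquad
\|W_t-\wh W_n\|_F\le(1-\eta_0m)^t\|W_0-\wh W_n\|_F+\frac{6\xi}m\sqrt{\frac{dK\log d}n}.
\]
\end{formal}
\begin{proof}
Hoeffding's inequality, applied to each entry, gives $\|\bar\nu\|_F\le6\xi\sqrt{dK\log d/n}$ except with probability $2dK\,d^{-18}\le d^{-12}$. The assumption on $n$ then implies $\|\nabla f_n(W^*P)\|_F+\|\bar\nu\|_F\le mr$.

By Lemma 1, the map $G(W)=W-\eta_0\nabla f_n(W)$ is $(1-\eta_0m)$-Lipschitz on the ball. Both $G$ and $G-\eta_0\bar\nu$ move the center by at most $\eta_0mr$, so both map the ball into itself. Hence the iterates stay in the ball, and by Banach's theorem $G$ has a fixed point $\wh W_n$ there. This point is critical, and
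\begin{align*}
\|\wh W_n-W^*P\|_F&\le(1-\eta_0m)\|\wh W_n-W^*P\|_F+\eta_0\|\nabla f_n(W^*P)\|_F,\\
\|W_{t+1}-\wh W_n\|_F&\le(1-\eta_0m)\|W_t-\wh W_n\|_F+\eta_0\|\bar\nu\|_F .
\end{align*}
Rearrange the first inequality and iterate the second.
\end{proof}

\subsection{Proof of Lemma 3}
Let $\gamma=CK\Lambda^3(M+\sigma_{\min}^{-1})^3$ with $C$ large. By (\ref{eq:cond}) and Lemma \ref{lem:psi}, the singular values of $U$ and $R_l$ and the numbers $s_j$, $\psi_1(s_j)$, $|\psi_3(s_j)|$ all lie in $[1/\gamma,\gamma]$. Moreover, $\psi_1'\ge1/\gamma$ on $[s_j-1,s_j+1]$.

\begin{formal}{3}[Tensor initialization]
Let $0<r_0\le1$ and $n\ge(\gamma/r_0)^C\pi_*^{-1}d\log^2d$. With probability at least $1-d^{-12}$, Subroutine 1 returns $W_0$ with $\|W_0-W^*P^*\|_F\le r_0$ for some permutation matrix $P^*$.
\end{formal}

\subsubsection{A useful lemma}
\begin{lemma}[One trial]\label{lem:trial}
Suppose that the batches consist of $N\ge(\gamma/r_0)^Cd\log d$ independent labeled samples each, with $g_i\sim\cN(0,I_d)$. Then a trial outputs a candidate within distance $r_0/3$ of $W^*$ with probability at least $0.8$.
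\end{lemma}
\begin{proof}
Write $a\lesssim b$ for $a\le\gamma^Cb$. Let $\epsilon=r_0\gamma^{-C_1}$, where the absolute constant $C_1$ is large compared with all exponents hidden in $\lesssim$. We first isolate two events. The rest of the proof is deterministic.

\textit{The moments are accurate.} Each slice direction is independent of its batch, so consider a fixed unit vector $\alpha$. We use Lemma \ref{lem:conc} with $S=M=1$. Part (a) controls $\wh Q_1$ and the terms of $\wh Q_3(\alpha)$ that are linear in $g$. In the remaining term $y(\alpha^\top g)gg^\top$, replace the weight $y\,\alpha^\top g$ by zero when $|\alpha^\top g|>2\sqrt{\log N}$, an event of probability at most $2N^{-2}$. With probability at least $1-2/N$ no sample is affected, and by Cauchy--Schwarz the expectation changes by at most $C/N$ in operator norm. Part (b) applies after dividing the truncated weight by $2\sqrt{\log N}$. Altogether, with probability at least $1-(K+3)(2/N+2e^{-20d})\ge0.9$, all $K+3$ estimates have error at most $CK\sqrt{d\log N/N}$. This is at most $\epsilon$, because $N\ge C(K/\epsilon)^3d\log d$.

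\textit{The random directions are generic.} Let $\Pi_{\mathcal S}$ be the orthogonal projection onto a subspace $\mathcal S$. A coordinate of a uniform unit vector in dimension $k$ lies in $(-t,t)$ with probability at most $C\sqrt k\,t$. So if $\dim\mathcal S\le K+1$, a uniform unit vector $a\in\mathcal S$ and a fixed vector $z$ satisfy
\begin{equation}\label{eq:generic}
|z^\top a|\ge\gamma^{-3}\|\Pi_{\mathcal S}z\|
\end{equation}
except with probability $C\sqrt K\gamma^{-3}$. We require (\ref{eq:generic}) for $a\in\{\alpha_1,\dots,\alpha_K,\alpha\}$ with $z=u_j$, and for $a=\beta$ with $z=u_i/(u_i^\top\alpha)-u_j/(u_j^\top\alpha)$, $i<j$, whenever this is defined. These are at most $3K^2$ conditions, so they all hold with probability at least $0.9$.

\textit{Step 1: subspace.} Call $j$ \emph{visible} in round $k$ if $\|\Pi_{\mathcal S_k}u_j\|\ge\gamma^{-3}$. Since $Q_3(\alpha_k)$ has rank at most $K$, Weyl's inequality gives $\|(I-\wh U_k\wh U_k^\top)Q_3(\alpha_k)\|\le2\epsilon$. The $j$-th column of $U(U^\top U)^{-1}$ has norm at most $\gamma$, and by (\ref{eq:Q}) the matrix $Q_3(\alpha_k)$ maps it to $\psi_3(s_j)(u_j^\top\alpha_k)u_j$. If $j$ is visible, then $|u_j^\top\alpha_k|\ge\gamma^{-6}$ by (\ref{eq:generic}), and therefore
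\begin{equation}\label{eq:capture}
\|(I-\wh U_k\wh U_k^\top)u_j\|\le2\gamma^8\epsilon .
\end{equation}
In particular, $j$ stays visible in the next round. The bound is the same in every round, so errors do not accumulate.

Let $\mathcal J$ be the set of indices that are not visible before round $k$, and suppose it is nonempty. The vector
\[
b=\sum_{j\in\mathcal J}\psi_1(s_j)u_j=Q_1-\sum_{j\notin\mathcal J}\psi_1(s_j)u_j
\]
has norm at least $\gamma^{-2}$, by the first expression. By the second expression and (\ref{eq:capture}), its distance to $\mathcal S_k$ is at most $\epsilon+2K\gamma^8\epsilon$. Hence $\|\Pi_{\mathcal S_k}b\|\ge\gamma^{-2}/2$. As $|\psi_1|\le1$, some $j\in\mathcal J$ has $\|\Pi_{\mathcal S_k}u_j\|\ge\gamma^{-2}/(2K)\ge\gamma^{-3}$. So each round makes a new index visible until none is left, and (\ref{eq:capture}) holds for all $j$ when $k=K$.

\textit{Step 2: directions.} Let $A=\wh U^\top U$. By Step 1, $\|\wh UA-U\|\lesssim\epsilon$, so $\|A\|,\|A^{-1}\|\le2\gamma$. Also $\gamma^{-3}/2\le|u_j^\top\alpha|\le1$ by (\ref{eq:generic}). The matrix $\wh T(\alpha)$ is within $\epsilon$ of $A\,\diag(\psi_3(s_j)u_j^\top\alpha)A^\top$, whose norm and inverse norm are $\lesssim1$. The analogous approximation holds for $\wh T(\beta)$. Therefore
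\[
A^{-1}\,\wh T(\beta)\wh T(\alpha)^{-1}A=\diag(\zeta_1,\dots,\zeta_K)+E,\qquad \zeta_j=\frac{u_j^\top\beta}{u_j^\top\alpha},\qquad\|E\|\lesssim\epsilon .
\]
The vectors $z$ tested against $\beta$ satisfy $\|\wh U^\top z\|\ge\delta_K(A)\ge1/(2\gamma)$. Thus (\ref{eq:generic}) gives $|\zeta_i-\zeta_j|\ge\gamma^{-4}/2$ for $i\ne j$, and the discs of radius $K\|E\|$ around the $\zeta_j$ are disjoint. By Gershgorin's theorem each contains exactly one eigenvalue $\hat\zeta_j$, which is real because the matrix is real.

A unit eigenvector $w$ of $\diag(\zeta)+E$ for $\hat\zeta_j$ satisfies $(\hat\zeta_j-\zeta_i)w_i=(Ew)_i$. Hence $|w_i|\lesssim\epsilon$ for $i\ne j$, and we may choose its sign so that $\|w-e_j\|\lesssim\epsilon$. Up to order and sign, $\hat u_j=\wh UAw/\|Aw\|$, so $\|\hat u_j-u_j\|\lesssim\epsilon$. The sign does not affect the output, because negating $\hat u_j$ negates $\hat z_j$ and $\psi_1$ is odd.

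\textit{Step 3: magnitudes.} The matrix $[\hat u_1,\dots,\hat u_K]$ has least singular value at least $1/(2\gamma)$, and $\|\wh Q_1-\sum_j\psi_1(s_j)\hat u_j\|\lesssim\epsilon$ by (\ref{eq:Q}). Least squares therefore gives $|\hat z_j-\psi_1(s_j)|\lesssim\epsilon$. Since $\psi_1'\ge1/\gamma$ on $[s_j-1,s_j+1]$, the value $\psi_1^{-1}(\hat z_j)$ exists and $|\psi_1^{-1}(\hat z_j)-s_j|\lesssim\epsilon$. As $w_j^*=s_jR_l^{-1}u_j$, the candidate has distance $\lesssim\epsilon$ from $W^*$. This is at most $r_0/3$ by the choice of $C_1$.
\end{proof}

\subsubsection{Proof}
Each sample is kept with probability $\pi_*$, by a rule that ignores its label. Given the set of kept indices, the kept samples are independent, have input density $\tilde p_l$, and follow the original label model. By the Chernoff bound, at least $\pi_*n/2$ are kept, except with probability $e^{-\pi_*n/8}\le d^{-13}$. The batches are then large enough for Lemma \ref{lem:trial}.

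The trials are independent. By Hoeffding's inequality, more than half of them succeed, except with probability $e^{-2(0.3)^2J}\le d^{-13}$. In that case the ball of radius $2r_0/3$ around a successful candidate contains more than $J/2$ candidates. So the selected ball has radius at most $2r_0/3$, and it contains a successful candidate because two majorities intersect. Its center is within $r_0$ of $W^*$. \qed

\subsection{Proof of Theorem \ref{thm}}
We have $\Gamma\ge\pi_*\sigma_{\min}^6(1+M)^{-10}$. Hence each of $1/m$, $1/\theta$, $1/r$, $S$ and $\gamma$ is at most a fixed power of $K\Lambda(M+\sigma_{\min}^{-1})/\pi_*$, a number that is at least $4$. Condition (\ref{eq:n}) thus implies the hypotheses of Lemmas 1, 2 and 3, with $r_0=\min\{r,1\}$. Their conclusions hold together with probability at least $1-3d^{-12}\ge1-d^{-10}$.

Lemma 3 places $W_0$ in $\mathbb B(W^*P^*,r)$. Lemma 2 holds for all starting points of this ball, so it does not matter that $W_0$ depends on the data. Set $v=1-\eta_0m/6$, which has the form $1-K^{-2}q$. Then $6/m=\eta_0/(1-v)$, and Lemma 2 gives (\ref{eq:conv}) and the first bound in (\ref{eq:err}). Finally, with $\Delta=\wh W_n-W^*P^*$, (\ref{eq:der}) gives
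\[
\bar f_l(\wh W_n)-\bar f_l(W^*)\le\E_{x\sim p_l}\|\Delta^\top x\|\le M_l\|\Delta\|_F\le\mathcal E_l\varepsilon_n .
\]
Averaging over $l$ and using $\sum_l\lambda_lM_l\le\sqrt S$ gives the bound for $\bar f$. \qed

\subsection{Discussion about the Original Statement}\label{app:disc}
This part justifies the differences from \cite{LZZ24}. It is not used in the proof.

\textbf{The risks.} For every $W$ we have $\bar f_l(W)\ge\bar f_l(W^*)$. The right side is the conditional entropy of $y$ given $x$ in group $l$, a positive number independent of $n$. So only the excess risks can tend to zero. The derivation in \cite{LZZ24} also works with the difference $\bar f_l(W_t)-\bar f_l(W^*)$.

\textbf{The noise.} Fix an odd $n$, and let each $\nu_i$ have the single nonzero entry $\pm\xi$ in a fixed position. Then $\|\bar\nu\|_F\ge\xi/n$, while $\|\nabla f_n\|_F\le\max_i\|x_i\|$ everywhere by (\ref{eq:der}). For large $\xi$, the iterates (\ref{eq:gd}) diverge with probability close to one, whereas the right side of (\ref{eq:conv}) is bounded in $t$. So no sample size works for all $\xi$.

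\textbf{The initialization.} The printed subroutine fits the magnitudes using the unknown true directions. Even with these, its $j$-th magnitude converges to $\frac1K\|w_j^*\|\,\E\phi'(w_j^{*\top}x)\le\|w_j^*\|/(4K)$. Its subspace step can also fail. For an asymmetric mixture, it places the columns of $W_0$ in the top $K$-dimensional eigenspace of the empirical version of $Q_2=\E[y\nabla^2p(x)/p(x)]=\E\nabla_x^2H(W^*,x)$.

Take $K=3$, $W^*=[e_1,e_2,e_3]$, $\xi=0$, and two equally likely groups $\cN(-le_3,I)$, $l=1,2$. The first three moment tensors are nonzero, as \cite{LZZ24} assumes, but $Q_2$ is a positive multiple of $e_3e_3^\top$. The block of its estimate on $e_3^\perp$ is the sample mean of $y(x'x'^\top-I)$, where $x'$ omits the third coordinate. Since $y^2=y$ and $\phi-\frac12$ is odd, the covariance of this matrix is $\E y$ times that of $x'x'^\top-I$, and so it is rotation invariant. By the central limit theorem, as $n\to\infty$ the selected subspace converges in law to the sum of $\R e_3$ and a uniformly random plane in $e_3^\perp$.

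Let $O$ exchange the first two coordinates. For large $n$, it follows that $\|W_0-OW_0\|_F\le C/\sqrt d$ with probability at least $\frac12$. The population gradient step commutes with $O$ and is $C$-Lipschitz, and $\nabla f_n\to\nabla\bar f$ locally uniformly. Hence $\|W_t-OW_t\|_F\le C^{t+1}/\sqrt d+o(1)$. But $\|W^*P-OW^*P\|_F=2$, so $W_t$ stays at distance at least $\frac12$ from every $W^*P$ for $c\log d$ steps. For large $d$ this contradicts the printed theorem, whose rate $v$ does not depend on $d$ in this example.

\textbf{The closed forms.} Take $d=K=2$, $W^*=I$, and the groups $\cN(\pm(1,1)^\top,\sigma^2I)$, with $\sigma\to0$. The formulas in \cite{LZZ24} come from the bound $\nabla^2\bar f(W^*)\succeq c\sigma^2\rho I$. In this example their $\rho$ is $1+\sigma^{-2}$ times the smaller of two variances of $\phi'(\sigma z)$: one under $z\sim\cN(1/\sigma,1)$, and one under this law reweighted by $z^2$. So $\rho\to\phi''(1)^2>0$, and the claimed bound has order $\sigma^2$. However, $A=[e_1-e_2,\,e_2-e_1]$ gives $|F(x)|\le(x_1-x_2)^2$ in (\ref{eq:fisher}). The least eigenvalue is therefore $O(\sigma^4)$.

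\textbf{The exponential factor.} Let $K=1$, let every group be $\cN(\mu,I)$, and let $w^*$ be $\mu$ or $2\mu$. In both cases $\mathbb P(y=0)\le\E e^{-\mu^\top x}=e^{-\|\mu\|^2/2}$. With $o(e^{\|\mu\|^2/2})$ samples, all labels equal $1$ with high probability, and no method distinguishes the two cases. So a guarantee of the form ``polynomial in $\delta_1$ times a function of $\Psi$'' must be exponential in $\|\mu\|^2$ here.

\end{document}
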